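\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\begin{center}
{\Large \textbf{Clustering by Splitting and Joining:\\[4pt] How Many Binary Splits Are Needed to Match $k$-Means?}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The clustering method CUBT uses two operations: it splits a group by a threshold on one variable, and it joins two groups. All its joins come after its last split. We study what the same operations can achieve when they are interleaved. For every distribution with a finite second moment, in any dimension, $k\varepsilon^{-2}\,\mathrm{polylog}(k/\varepsilon)$ splits give $k$ clusters whose deviance is within a factor $1+\varepsilon$ of the $k$-means optimum. In the worst case this number is optimal up to the logarithmic factor, for all $k\ge2$ and $\varepsilon\le1/4$. If the joins are left to the end, the worst case requires $k^{\Omega(1/\varepsilon^2)}$ leaves for small $\varepsilon$. The construction is not greedy: it starts from given centres and sends each point, with high probability, to an almost nearest one. It also recovers separated, compact and connected clusters of any shape, with a number of splits that is nearly linear in a packing number of the support.
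\end{abstract}

\noindent {\em Running Title:} Splitting and joining.

\section{Introduction}

The user of a cluster analysis usually wants to know why an observation was placed in its group. The $k$-means partition gives little help here, because each of its boundaries involves all the variables. A tree in the style of CART \cite{cart} asks about one variable at a time, and the number of its splits is a natural measure of the complexity of the description.

Fraiman, Ghattas and Svarc \cite{cubt} brought this idea to clustering with CUBT. Their method grows a tree by reducing the deviance, that is, the within-group sum of squares. It then prunes the tree, and finally \emph{joins} leaves that need not be siblings. The last stage has no counterpart in CART, and it repairs the damage done by a split that passes through a cluster. They prove that the empirical procedure converges to its population version, and they argue informally that it is more flexible than $k$-means. They do not say how many splits it takes to do as well as $k$-means, or how much joining can save.

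For trees, the first question has since been studied as the price of explainability, following Dasgupta et al.\ \cite{dfmr}. The price is the worst ratio between the deviance of the best tree and the $k$-means optimum. With exactly $k$ leaves it is at least of order $k$ \cite{emn,gjps} and at most of order $k\log\log k$ \cite{gpsy}. Frost et al.\ \cite{exkmc} allow more leaves and group them into $k$ clusters at the end, as CUBT does. In that setting Makarychev and Shan \cite{ms} obtain the ratio $O(\zeta^{-1}\log^2k\,\log\log k)$ with $(1+\zeta)k$ leaves, $0<\zeta<1$, and a nearly matching lower bound for a range of $\zeta$. Theirs is the closest earlier result. Ratios near one follow from approximate Voronoi diagrams \cite{hp}, with size bounds that are exponential in the dimension. It is also known that $O(k/\varepsilon^2)$ selected variables suffice for a ratio $1+\varepsilon$ \cite{cemmp}, but this does not bound the number of splits.

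In this paper a group produced by a join may be split again. The result is a decision diagram, or branching program. Diagrams are familiar in supervised classification \cite{oliver}, where Mansour and McAllester \cite{mm} showed that merging nodes greatly improves the boosting guarantees of trees. We know of no earlier bound on their price in clustering. We prove the following.

\begin{itemize}
\item[a)] \textbf{Efficiency.} \emph{Up to logarithmic factors, the worst-case number of splits needed to come within $1+\varepsilon$ of $k$-means is $k/\varepsilon^2$.} This holds for all $k\ge2$ and $\varepsilon\le1/4$. The upper bound does not involve the dimension and requires only a second moment.
\item[b)] \textbf{Individual guarantee.} \emph{Given any $k$ centres, a random diagram sends each fixed point to an almost nearest centre with probability $1-\delta$.} The size has the same form, with a further polylogarithmic factor in $1/\delta$.
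\item[c)] \textbf{The order of the operations matters.} \emph{If all the joins come last, $k^{\Omega(1/\varepsilon^2)}$ leaves are needed in the worst case for $\varepsilon\le1/20$.} With $k\log^Ck$ splits and $C$ a large constant, the price tends to infinity with $k$ for trees and to one for diagrams.
\item[d)] \textbf{Flexibility.} \emph{Separated, compact and connected clusters can be recovered from a large enough sample when their number is known.} They need not lie in disjoint boxes, and the size bound depends on the support only through a packing number.
\end{itemize}

Several tools are borrowed. We estimate inner products by sampling coordinates, as in Clarkson et al.\ \cite{chw}, and write the estimates as multilevel sums \cite{giles}. We move between scales with farthest-point nets \cite{gonzalez,kl} and ball growing \cite{ap}. We count with Chinese remainders \cite{bch,st}, and we undo computations to save memory, as in Bennett \cite{bennett}. The optimal order comes from a score whose leading digits depend on few cuts, together with a way of comparing scores that remembers little while the costly digits are being read.

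Section 2 describes the construction, and Section 3 gives its guarantees and the matching lower bound. Trees are treated in Section 4 and clusters of arbitrary shape in Section 5. Section 6 discusses limitations and open questions. The proofs are collected in the Appendix.

\section{Clustering with diagrams}

Let $\X\in\R^p$ have distribution $P$, with $\E\|\X\|^2<\infty$. The norm is Euclidean, and $x(j)$ is the $j$-th coordinate of $x$. Logarithms are in base 2, and $C$ denotes an absolute constant that may change between occurrences. As in \cite{cubt}, the deviance of a group $t\subset\R^p$ is
\[
R(t)=P(t)\;\mathrm{trace}\big(\mathrm{Cov}(\X\mid \X\in t)\big),
\]
with $R(t)=0$ if $P(t)=0$. The deviance of a partition is the sum over its groups. Its least value over partitions into at most $k$ groups is the $k$-means optimum,
\[
R_k^*(P)=\min_{c_1,\dots,c_k}\E\min_i\|\X-c_i\|^2 .
\]

A \emph{cut} is a condition $x(j)\le a$. Starting from the single group $\R^p$, we may \emph{split} one group by a cut or \emph{join} two groups, in any order. Such a sequence is recorded by a \emph{diagram}. This is a directed acyclic graph with a starting node, in which each nonterminal node carries a cut and has one outgoing edge for each answer. The terminal nodes are the clusters. Conversely, any diagram is a sequence of splits and joins: visit its nodes in topological order, join whatever arrives at the node, and split. The \emph{size} is the number of splits. If no join precedes a split, we have a tree whose leaves are grouped into clusters, which is the form of the output of CUBT.

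A procedure that goes through a list of $m$ cuts while remembering one of $w$ values is a diagram of size at most $mw$, with one node for each position and remembered value. Changing the remembered value without asking a cut only redirects edges, so it costs nothing. Edges that no point follows may be sent to any terminal node.

\subsection{Scoring step: one centre}\label{scoring}

Fix powers of two $T=2^\tau\ge2$ and $L\ge\max(\tau,8)$, and a centre $c$ with $\|c\|\le1$. The nearest centre to $x$ is the one that maximises $\langle x,c\rangle-\|c\|^2/2$. We build a random integer that approximates $T$ times this quantity.

With probability $c(j)^2$ put $Y(x)=x(j)/c(j)$, and with the remaining probability $1-\|c\|^2$ put $Y\equiv0$. Let $I_0=(0,1]$ and $I_u=(2^{u-1},2^u]$ for $1\le u\le\tau$. Independently, draw $a_u$ uniformly from $I_u$, and set
\[
Z(x)=\sum_{u=0}^{\tau}|I_u|\,\big(\I\{Y(x)>a_u\}-\I\{Y(x)<-a_u\}\big).
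\]
Ties $Y(x)=\pm a_u$ are resolved so that each indicator is that of a cut or of its complement. For a fixed $x$ they have probability zero. Thus $Z$ is an integer constant plus an integer combination of at most $2(\tau+1)$ cut indicators, and $|Z|\le T$.

Take independent copies $Z_1,\dots,Z_{T^2}$ of this random function. For $0\le r\le2\tau$ let
\[
\bar Z_r=2^{-r}\sum_{i\le2^r}Z_i,\qquad \Delta_r=\bar Z_r-\bar Z_{r-1},\qquad H_r=32\,T^2L\,2^{-r},
\]
where $\bar Z_{-1}=0$. Let $D_r$ be the integer in $[-H_r,H_r)$ that is congruent to $\lfloor T\Delta_r\rfloor$ modulo $2H_r$. The \emph{score} of $c$ is
\begin{equation}\label{score}
s_c(x)=\sum_{r=0}^{2\tau}D_r(x)-\big\lfloor T\|c\|^2/2\big\rfloor .
\end{equation}
The reduction modulo $2H_r$ makes the terms that involve many cuts small for every $x$.

\subsection{Selection step: several centres}\label{selection}

We now want the largest of several scores. The obvious diagram remembers the best value so far while it reads the cuts of the next centre. For accuracy $\varepsilon$ it carries at least $1/\varepsilon$ values through about $1/\varepsilon^2$ cuts, which is too expensive.

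Instead, to compare a score with a remembered value, we subtract its binary digits from that value, the heaviest first. If the remainder is negative or large, the comparison is settled. Otherwise the remainder takes few values, and we can afford to read lighter digits, which involve more cuts. When the answer is known we read the same digits again and add them back. This restores the remembered value, although it was never stored separately. A bisection then finds the largest score. The details are in the proof of Lemma \ref{lemselect}.

\subsection{Descent step: all the scales}\label{descent}

Let $c_1,\dots,c_k$ be distinct points, $k\ge2$, and let $\varepsilon,\delta\in(0,1]$. Put
\[
\ell=\log\frac{2k}{\varepsilon\delta},\qquad \Lambda=12(1+\log k),\qquad J=\Big\lceil\log\frac{40\Lambda}{\varepsilon}\Big\rceil,\qquad \beta=\frac{\varepsilon}{100(J+1)} .
\]
Let $L$ and $T$ be the least powers of two with $L\ge C_1\ell$ and $T\ge3600\,L\Lambda^2/\beta$. Here $C_1$ is a large absolute constant, fixed in the proof of Theorem \ref{theopoint}.

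\subsubsection{Panels}

Order the centres so that each $c_i$ is, among those remaining, a farthest one from $\{c_1,\dots,c_{i-1}\}$. Call its distance to that set $\lambda_i$, with $\lambda_1=\infty$. The $\lambda_i$ are nonincreasing. For each \emph{level} $h\in\mathbb Z$ put
\[
\rho_h=2^h,\qquad \N_h=\{c_i:\lambda_i>\beta\rho_h\}.
\]
Then $\N_{h+1}\subset\N_h$, and every centre is within $\beta\rho_h$ of $\N_h$.

We cover $\N_h$ by subsets called \emph{panels}. Start with $W=\N_h$. While $W$ is nonempty, pick $o\in W$ and let $W_j$ be the set of points of $W$ within $12j\rho_h$ of $o$. Take the least $j\ge0$ with $|W_{j+1}|\le2|W_j|$. Declare $W_{j+1}$ a panel with origin $o$, and delete its \emph{core} $W_j$ from $W$.

By Lemma \ref{lempanel} below, a panel lies within $\Lambda\rho_h$ of its origin. Moreover, for each $b\in\N_h$ we can fix a panel $U_h(b)$ that contains all the points of $\N_h$ within $6\rho_h$ of $b$.

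\subsubsection{The diagram}

In each panel with at least two points we change coordinates by $x\mapsto(x-o)/(\Lambda\rho_h)$, which takes cuts to cuts. We then draw a score for each of its points, independently.

A point $x$ descends through the levels. At all high levels $\N_h=\{c_1\}$, and we put $b_h=c_1$. Given $b_{h+1}$, let $b_h$ be a point of $U_h(b_{h+1})$ with the largest score at $x$, or $b_{h+1}$ itself if the panel is a singleton. At all low levels every panel is a singleton, so $b_h$ settles at a centre $g(x)$.

The diagram has one copy of the selection step for each panel with at least two points. Everything sent to that panel is joined at the entrance of this copy. Finally, we repeat all the draws until every score is 2-regular at every centre, in the sense defined next.

\section{Optimality of the diagrams}

In the setting of Section \ref{scoring}, put $\mu(x)=\E Z(x)$ and $\sigma(x)=1+2\|x\|$. We say that the score is \emph{$\kappa$-regular at $x$} if
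\[
|\bar Z_r(x)-\mu(x)|\le\kappa\Big(\sigma(x)\sqrt{L2^{-r}}+TL2^{-r}\Big),\qquad r=0,\dots,2\tau .
\]
For a score in a panel, this is understood in the coordinates of that panel. There is one lemma for each step of the construction.

\begin{lem}\label{lemscore}
For all $x,y\in\R^p$ the score (\ref{score}) has the following properties.
\begin{itemize}
\item[(i)] It is 2-regular at $x$ with probability at least $1-6Le^{-L}$.
\item[(ii)] If it is 3-regular at $x$, then $\big|s_c(x)-T(\langle x,c\rangle-\|c\|^2/2)\big|\le300L(1+\|x\|^2)$.
\item[(iii)] If $\|x-y\|\le T^{-2}$, the probability that it is 2-regular at $y$ but not 3-regular at $x$ is at most $(T^2\|x-y\|)^3$.
\end{itemize}
\end{lem}

\begin{lem}\label{lemselect}
Given $m$ scores with the same $T$ and $L$, and any outcome of the draws, there is a diagram of size at most $CmT^2L\log^{11}(TL)$ that sends every $x$ to the index of a largest score.
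\end{lem}

\begin{lem}\label{lempanel}
Each panel of level $h$ lies within $\Lambda\rho_h$ of its origin. For each $b\in\N_h$, some panel of level $h$ contains all the points of $\N_h$ within $6\rho_h$ of $b$. Over all levels, the total number of scores is at most $M=4k\big(1+\log(4\Lambda/\beta)\big)$.
\end{lem}

Together they give a guarantee for each individual point.

\begin{theo}\label{theopoint}
Let $c_1,\dots,c_k\in\R^p$ be distinct, $k\ge2$, and let $\varepsilon,\delta\in(0,1]$. The random diagram $g$ of Section \ref{descent} always has size at most
\[
\frac{k}{\varepsilon^2}\,\log^C\frac{2k}{\varepsilon\delta}.
\]
For every $x\in\R^p$, with $d(x)=\min_i\|x-c_i\|$, it satisfies
\[
\PP\big(\|x-g(x)\|^2>(1+\varepsilon)d(x)^2\big)\le\delta
\qquad\text{and}\qquad
\E\|x-g(x)\|^2\le(1+\varepsilon)d(x)^2 .
\]
\end{theo}

Let $N(k,\varepsilon)$ be the least $N$ with the following property: for every $p$ and every $P$ on $\R^p$ with a finite second moment, some diagram with at most $N$ splits and at most $k$ clusters has deviance at most $(1+\varepsilon)R_k^*(P)$. Our main result determines this number up to logarithms.

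\begin{theo}\label{theomain}
For all $k\ge2$ and $0<\varepsilon\le1/4$,
\[
\frac{k}{96\,\varepsilon^2}\;\le\;N(k,\varepsilon)\;\le\;\frac{k}{\varepsilon^2}\,\log^C\frac{2k}{\varepsilon}.
\]
\end{theo}

The lemmas and both theorems are proved in the Appendix.

\begin{remark}[\textbf{Estimated centres}]
The diagram sees the data only through the centres. Whatever estimator produced them, Theorem \ref{theopoint} bounds the population deviance, averaged over the draws, by $1+\varepsilon$ times the population $k$-means risk of those centres. Choosing the cuts therefore adds no estimation error.
\end{remark}

\begin{remark}[\textbf{Other objectives}]
For a data set of $n$ points take $\delta=1/(2n)$. With probability at least $1/2$, every data point goes to a centre at most $1+\varepsilon$ times as far as its nearest one. Hence $k\varepsilon^{-2}\log^C(2kn/\varepsilon)$ splits also give the ratio $1+\varepsilon$ for the Euclidean $k$-median and $k$-centre objectives.
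\end{remark}

\section{A comparison between trees and diagrams}

No choice of splitting, pruning or joining criteria can give Theorem \ref{theomain} if all the joins come last. This follows from a standard use of Fano's inequality.

\begin{theo}\label{theotree}
Consider trees whose leaves are joined, in any way, into at most $k$ clusters.
\begin{itemize}
\item[(i)] For $k\ge2$ and $0<\varepsilon\le1/20$ there are $p$ and $P$ for which every tree with fewer than $k^{1/(250\varepsilon^2)}$ leaves has deviance greater than $(1+\varepsilon)R_k^*(P)$.
\item[(ii)] For each $\theta>1$ there is $\zeta>0$ such that, for all large $k$, there are $p$ and $P$ for which every tree with at most $k^{1+\zeta}$ leaves has deviance greater than $\theta R_k^*(P)$.
\end{itemize}
\end{theo}

See the Appendix for the proof. Part (ii), together with Theorem \ref{theomain} for $\varepsilon=1/\log k$, gives the contrast stated in item c) of the Introduction.

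\section{Clusters of arbitrary shape}

In \cite{cubt} a family of clusters is admissible if its members lie in disjoint boxes with faces orthogonal to the axes. We do not need this condition. Suppose that the support of $P$ is $A=A_1\cup\dots\cup A_k$, where the $A_i$ are nonempty, disjoint, compact and connected, and $k\ge2$ is known. Let $\gamma$ be the least distance between two of them. Let $m$ be the largest size of a subset of $A$ whose points are more than $\gamma/8$ apart. Neither $\gamma$ nor $m$ has to be known.

Given an iid sample of size $n$, divide it into $k$ groups by single linkage, and let $\hat\gamma$ be the least distance between two groups. Take as centres a maximal subset of the sample whose points are more than $\hat\gamma/8$ apart. Build the diagram of Theorem \ref{theopoint} with $\varepsilon=1$. Then join the terminal nodes whose centres belong to the same group.

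\begin{theo}\label{theoshape}
Fix $\delta\in(0,1]$. Almost surely, for all large $n$, this diagram has at most $m\log^C(2m/\delta)$ splits, and its clusters can be numbered so that each $x\in A_i$ is sent to cluster $i$ with probability at least $1-\delta$ over the draws.
\end{theo}

The proof is in the Appendix.

\section{Concluding Remarks}

Joining entered CUBT as a final repair. When it may also be used between splits, the worst-case number of splits needed to match $k$-means falls from $k^{\Omega(1/\varepsilon^2)}$ to $k/\varepsilon^2$ times logarithmic factors. No other sequence of splits and joins improves on this order.

The result concerns the number of splits, and it is not yet a practical method. The proof gives the logarithm the exponent 21, which we have not tried to reduce. A path through the diagram may be long and may ask the same cut several times, so a small diagram need not give a short explanation for each observation. The construction also needs the centres as input, and it does not use the greedy criteria of CUBT.

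Two questions remain open. The first is whether $O(k)$ splits suffice for a bounded ratio. The second is whether a greedy rule that alternates splits and joins can attain a nearly linear size.

\section{Appendix}

\subsection{Proof of Lemma \ref{lemscore}}

The function $Y$ is linear, with $\E Y(x)=\langle x,c\rangle$ and $\E Y(x)^2\le\|x\|^2$. Given $Y$, the mean of $Z(x)$ is $Y(x)$ truncated to $[-T,T]$. Also $|Z|\le\max(1,2|Y|)$ and $(|Y|-T)_+\le Y^2/T$. Hence
\begin{equation}\label{moments}
|\mu(x)-\langle x,c\rangle|\le\|x\|^2/T,\qquad \E Z(x)^2\le\sigma(x)^2 .
\end{equation}
Truncation is 1-Lipschitz. The thresholds $\pm a_u$ have densities at most 1 on disjoint intervals. Since $\E|Y(x)-Y(y)|\le\|x-y\|$, we get
\begin{equation}\label{lip}
|\mu(x)-\mu(y)|\le\|x-y\|,\qquad \PP\big(Z(x)\ne Z(y)\big)\le\|x-y\| .
\end{equation}
Write $\sigma=\sigma(x)\ge1$.

(i) We have $|Z(x)-\mu(x)|\le2T$. By Bernstein's inequality,
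\[
|\bar Z_r(x)-\mu(x)|\le\sigma\sqrt{2L2^{-r}}+\tfrac43TL2^{-r}
\]
except with probability $2e^{-L}$. There are $2\tau+1\le3L$ values of $r$.

(ii) For $r\ge1$, regularity at $r$ and $r-1$ gives $|\Delta_r|\le8\sigma\sqrt{L2^{-r}}+9TL2^{-r}$. This also holds for $r=0$, since $|\Delta_0|\le T$. Therefore
\[
T|\Delta_r|\le\sigma\sqrt{2H_r}+H_r/2 .
\]
If $T|\Delta_r|<H_r$, then $D_r=\lfloor T\Delta_r\rfloor$. Otherwise the last display forces $H_r\le8\sigma^2$, and then both $T|\Delta_r|$ and $|D_r|$ are at most $8\sigma^2$. In either case $|D_r-T\Delta_r|\le16\sigma^2$. The $\Delta_r$ add up to $\bar Z_{2\tau}$, so
\[
\Big|\sum_rD_r-T\bar Z_{2\tau}\Big|\le48L\sigma^2 .
\]
Regularity at $r=2\tau$ gives $T|\bar Z_{2\tau}-\mu|\le3(\sigma\sqrt L+L)\le6L\sigma^2$. The bias in (\ref{moments}) and the rounding in (\ref{score}) add at most $\sigma^2$ each. The total is at most $56L\sigma^2$, and $\sigma^2\le5(1+\|x\|^2)$.

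(iii) By (\ref{lip}) and independence, the probability that $Z_i(x)\ne Z_i(y)$ for three or more indices $i$ is at most $(T^2\|x-y\|)^3$. Suppose that this happens for at most two indices, and that the score is 2-regular at $y$. Then
\[
|\bar Z_r(x)-\bar Z_r(y)|+|\mu(x)-\mu(y)|\le4T2^{-r}+T^{-2}\le TL2^{-r}.
\]
Moreover $\sigma(y)\le\sigma+1/2\le3\sigma/2$. So the score is 3-regular at $x$. \qed

\subsection{Proof of Lemma \ref{lemselect}}

\emph{Step 1: a binary digit of a sum.} Let $V$ be an integer constant plus an integer combination of $n$ cut indicators, with $0\le V<2^w$. We show that any binary digit of $V$ is computed by a diagram of size $Cnw^6$.

Let $q_1,\dots,q_v$ be the first $v=w+1$ primes. They are at most $Cw^2$, and their product $Q$ is at least $2^{w+1}$. Let $y_i\in\{0,\dots,q_i-1\}$ satisfy $y_iQ/q_i\equiv V\pmod{q_i}$. One pass through the $n$ cuts, remembering a residue modulo $q_i$, finds $y_i$. By the Chinese remainder theorem,
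\[
\sum_iy_iQ/q_i=V+fQ
\]
for an integer $0\le f<v$. Thus $\sum_iy_i/q_i\in[f,f+1/2)$. If each $y_i/q_i$ is rounded up to a multiple of $1/(2v)$, the sum lies in $[f,f+1)$. So $v$ passes find $f$, using a running total with at most $2v^2+1$ values.

Modulo $2^w$, the number $V$ is the sum of the $v$ integers $y_iQ/q_i$ and the least nonnegative residue of $-fQ$. Add these in binary, column by column, up to the required digit. Whenever a digit of $y_iQ/q_i$ is needed, find $y_i$ again by a new pass. Between passes we remember only $f$ and the column total including the carry, which is at most $2v+2$. In all there are $O(w^2)$ passes, and during each of them we remember one of $O(w^4)$ values. This proves the claim.

\emph{Step 2: the digits of a score.} Define $B$ by $2^B=64T^2L$, so that $2H_r=2^{B-r}$. Put $\nu=2\tau+1\le B$, and let
\[
V_r=2^rT\Delta_r+2^{B-1}+2^BT^2 .
\]
The number $2^r\Delta_r$ is a signed sum of $Z_1,\dots,Z_{2^r}$. Hence $V_r$ has the form required in Step 1, with $n\le2^{r+1}(\tau+1)$. Since $|2^rT\Delta_r|\le T^4$, we can take $w=2B$.

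Now $D_r+H_r$ is the residue of $\lfloor V_r/2^r\rfloor$ modulo $2^{B-r}$. Let $e_{ur}$ be the digit of $V_r$ in position $u+r$ if $u+r<B$, and zero otherwise. Then the score is
\[
s(x)=s^0+\sum_{u=0}^{B-1}\sum_{r=0}^{2\tau}2^ue_{ur}(x),
\]
where $s^0$ is an integer constant. For $u+r<B$ we have $2^{r+1}\le2^{B-u}$. So, by Step 1, each $e_{ur}$ is computed by a diagram of size at most $S2^{-u}$, where $S=C2^BB^7$. Note also that $|s|\le\sum_rH_r+T<2^{B+1}$.

\emph{Step 3: a comparator.} We build an acyclic graph with one entrance for each integer $\theta\in[-2^{B+1},2^{B+1})$. A point that enters at $\theta$ leaves by the exit $(\theta,\text{yes})$ if $s(x)\ge\theta$, and by $(\theta,\text{no})$ otherwise.

Remember $z=\theta-s^0$, and go through $u=B-1,\dots,0,-1$. On reaching $u$, all digits of weight greater than $2^u$ will have been subtracted from $z$. The unread digits contribute between $0$ and $\nu(2^{u+1}-1)$, and $s\ge\theta$ exactly when they contribute at least $z$. So the answer is yes if $z\le0$, and no if $z>\nu(2^{u+1}-1)$. For $u=-1$ one of these cases applies. If neither applies, compute $e_{u0},\dots,e_{u,2\tau}$ in turn, subtracting $2^ue_{ur}$ from $z$ each time. During these subtractions
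\[
-\nu2^u<z<\nu2^{u+1}.
\]
Hence $3\nu2^u$ copies of the diagram for $e_{ur}$ suffice, one for each value of $z$.

Once the answer is known, remember it and compute the digits already read once more, in reverse order, adding each back to $z$. The digits are fixed functions of $x$, so $z$ retraces its earlier values. This takes at most $3\nu2^u$ further copies of the diagram for $e_{ur}$ for each of the two answers. At the end $z=\theta-s^0$ again, which identifies the exit. The graph is acyclic, because all the subtracting copies can be ordered before all the adding ones. Its size is at most
\[
3\sum_{u=0}^{B-1}\nu\cdot3\nu2^u\cdot S2^{-u}=9\nu^2BS .
\]

\emph{Step 4: bisection.} We find the value of the largest score by $B+2$ rounds of bisection of $[-2^{B+1},2^{B+1})$. Each round has its own comparator for each of the $m$ scores. Within a round, the current interval is determined by its midpoint $\theta$, so nothing else has to be remembered. An exit $(\theta,\text{yes})$ leads to the next round with the upper half of the interval. An exit $(\theta,\text{no})$ leads to the entrance $\theta$ of the next comparator or, after the last comparator, to the next round with the lower half. One more round, with $\theta$ equal to the largest score, returns the first index that answers yes. The total size is at most $(B+3)m\cdot9\nu^2BS\le Cm2^BB^{11}$. \qed

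\subsection{Proof of Lemma \ref{lempanel}}

The choice of $j$ gives $k\ge|W_j|\ge2^j$. So the panel lies within $12(1+\log k)\rho_h=\Lambda\rho_h$ of its origin.

Let $F$ be the set of points of $\N_h$ within $6\rho_h$ of $b$, and consider the first core $W_j$ that meets $F$. At that moment $F\subset W$. Since $F$ has diameter at most $12\rho_h$, it is contained in the panel $W_{j+1}$.

Call $c_i\in\N_h$ \emph{active} at level $h$ if $\lambda_i\le4\Lambda\rho_h$. Each centre is active at no more than $1+\log(4\Lambda/\beta)$ levels. Two inactive points of $\N_h$ are more than $4\Lambda\rho_h$ apart.

Consider the panels of level $h$ with at least two points. An inactive point in such a panel has another point of the panel within $2\Lambda\rho_h$, and that point must be active. An active point is within $2\Lambda\rho_h$ of at most one inactive point. So the cores of these panels, which are disjoint, contain at most twice as many points as there are active centres. Each panel is at most twice as large as its core. Summing over $h$ gives the bound $M$. \qed

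\subsection{Proof of Theorem \ref{theopoint}}

\emph{Parameters and size.} Put $K=1024MT^6/\varepsilon$ and $\pi=6LMe^{-L}$. Note that $K\ge\max(\Lambda,T^2)$. We have $\Lambda,J=O(\ell)$, $M=O(k\ell)$ and $T=O(L\ell^3/\varepsilon)$. Thus $T$, $M$ and $K$ are at most $(L2^\ell)^C$, with $C$ independent of $C_1$. For a large enough $C_1$ it follows that $L\ge\max(\tau,8)$ and
\[
\pi\le\min\Big\{\frac1{2k},\ \frac\delta2,\ \frac{\varepsilon}{512K^2}\Big\}.
\]
By Lemmas \ref{lemselect} and \ref{lempanel}, the size is at most $CMT^2L\log^{11}(TL)\le Ck\ell^{21}/\varepsilon^2$. Since $\ell\ge2$, the constant can be absorbed in the exponent.

By Lemma \ref{lemscore}(i), one round of draws makes all the scores 2-regular at all the centres with probability at least $1-k\pi\ge1/2$. Repeating the draws amounts to conditioning on this event, which at most doubles any probability.

\emph{One level.} Fix $x$ and a nearest centre $c^*$, and write $d=d(x)$ and $d_h=\|x-b_h\|$. Both $b_h$ and $b_{h+1}$ belong to $U_h(b_{h+1})$, so they are at most $2\Lambda\rho_h$ apart. Hence, for every outcome of the draws,
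\begin{equation}\label{move}
\|g(x)-b_{h+1}\|\le4\Lambda\rho_h .
\end{equation}
Call a level \emph{good} if all its scores are 3-regular at $x$, and \emph{bad} otherwise. The probability that some level is bad is at most $2\pi\le\delta$.

Let $h$ be good, let $U=U_h(b_{h+1})$ have origin $o$, and let $d_U$ be the distance from $x$ to $U$. Apply Lemma \ref{lemscore}(ii) to $b_h$ and to the point of $U$ nearest to $x$. In the original coordinates this gives
\[
d_h^2\le d_U^2+\frac{1200L}{T}\big(\Lambda^2\rho_h^2+\|x-o\|^2\big).
\]
Since $\|x-o\|\le d_U+\Lambda\rho_h$, the choice of $T$ yields
\begin{equation}\label{step}
d_h^2\le(1+\beta)d_U^2+\beta\rho_h^2 .
\end{equation}
This is trivially true if $U$ is a singleton.

\emph{High levels.} We claim that $d_h\le2\rho_h$ whenever $\rho_h\ge d$ and all levels from $h$ upwards are good. This holds for large $h$, where $b_h=c_1$. Suppose that $d_{h+1}\le4\rho_h$. Some point of $\N_h$ is within $\beta\rho_h$ of $c^*$. It is within $\beta\rho_h+d+d_{h+1}\le6\rho_h$ of $b_{h+1}$, so it belongs to $U$. By (\ref{step}),
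\begin{equation}\label{high}
d_h^2\le(1+\beta)(d+\beta\rho_h)^2+\beta\rho_h^2\le4\rho_h^2 ,
\end{equation}
and the claim follows by downward induction.

If $d=0$, then $x$ is a centre, all levels are good, and the claim gives $g(x)=x$. From now on $d>0$, and we define $h_0$ by $d\le\rho_{h_0}<2d$.

\emph{All levels good.} By (\ref{high}), $d_{h_0}^2\le(1+10\beta)d^2$. For $h<h_0$ we have $d_U\le d_{h+1}$ and $\rho_h<d\le d_{h+1}$, so (\ref{step}) gives $d_h^2\le(1+2\beta)d_{h+1}^2$. Therefore
\[
d_{h_0-J}\le e^{5\beta(J+1)}d\le(1+\varepsilon/10)d .
\]
By (\ref{move}), the remaining levels add at most $4\Lambda2^{-J}d\le\varepsilon d/10$. Hence $\|x-g(x)\|^2\le(1+\varepsilon/2)d^2$. This proves the bound in probability.

\emph{Some level bad.} Only finitely many levels have scores, so there is a highest bad level $h$. Apply the claim at level $\max(h+1,h_0)$, and use (\ref{move}) from there on. This gives
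\[
\|x-g(x)\|\le8\Lambda\max(\rho_h,d).
\]
The outcomes with $\Lambda\rho_h\le Kd$ therefore contribute at most $2\pi\cdot64K^2d^2\le\varepsilon d^2/4$ to $\E\|x-g(x)\|^2$.

For the other levels put $\xi_h=d/(\Lambda\rho_h)<1/K\le T^{-2}$. This is the distance from $x$ to $c^*$ in the coordinates of any panel of level $h$. Every score is 2-regular at $c^*$, so by Lemma \ref{lemscore}(iii) the level is bad with probability at most $2MT^6\xi_h^3$. If it is the highest bad level, then $\|x-g(x)\|\le8d/\xi_h$. These levels contribute at most
\[
128MT^6d^2\sum_{h:\ \xi_h<1/K}\xi_h\le\frac{256MT^6}{K}\,d^2=\frac{\varepsilon d^2}{4}.
\]
Adding the three contributions gives $\E\|x-g(x)\|^2\le(1+\varepsilon)d^2$. \qed

\subsection{Proof of Theorem \ref{theomain}}

\emph{Upper bound.} Apply Theorem \ref{theopoint} with $\delta=1$ to optimal centres for $P$, adding arbitrary points if fewer than $k$ of them are distinct. By Fubini's theorem, some outcome of the draws has $\int\|x-g(x)\|^2dP(x)\le(1+\varepsilon)R_k^*(P)$. The deviance is no larger than this integral, because the mean of a group minimises its sum of squares.

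\emph{A reduction.} For the lower bounds we fix the centres in place with heavy atoms, a common device in this literature. Let $c_1,\dots,c_k$ be distinct, and let $G$ be a distribution with finite support and $d_G=\E_G\min_i\|\X-c_i\|^2>0$. Suppose that every diagram $g$ in some class satisfies
\begin{equation}\label{pin}
\E_G\|\X-g(\X)\|^2\ge\theta'd_G,
\end{equation}
however its clusters are labelled by centres. We claim that for any $0<\theta<\theta'$ there is a $P$ under which every diagram of the class with at most $k$ clusters has deviance greater than $\theta R_k^*(P)$.

Let $P$ consist of a mass $(1-w)/k$ at each centre, plus $wG$. Then $R_k^*(P)\le wd_G$. If a diagram has deviance at most $\theta wd_G$, each centre is within $O(\sqrt w)$ of the mean of its cluster. For small $w$, each cluster then contains exactly one centre, and we label it by that centre. The deviance is at least $w\big(\E_G\|\X-g(\X)\|^2-O(\sqrt w)\big)$, uniformly in the diagram. This contradicts (\ref{pin}) for small $w$.

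\emph{Lower bound.} Let $N=\lfloor k/(96\varepsilon^2)\rfloor$, $\eta=2\varepsilon\le1/2$ and $k'=\lfloor k/2\rfloor\ge k/3$. Take $k'$ blocks of $n$ coordinates each, and let $v_i$ be the indicator vector of block $i$. The centres are the vectors $\pm v_i$, together with $4v_1$ if $k$ is odd.

Under $G$, choose a block $i$ and a sign $\omega$ uniformly. The coordinates of block $i$ are independent signs with mean $\omega\eta$, and all the others are zero. Then
\[
0<d_G\le\E\|\X-\omega v_i\|^2=2n(1-\eta)
\]
for $n\ge2$. The centre $4v_1$ is always the farthest, so we may assume that no cluster has this label.

Suppose that a diagram with at most $N$ splits uses $n_i$ coordinates of block $i$, so that $\sum_in_i\le N$. Given $i$, the restriction of $g(\X)$ to block $i$ is a constant $\hat\omega\in\{-1,0,1\}$, and it is a function of these $n_i$ coordinates. Hence $\E(\omega\hat\omega\mid i)$ is at most the total variation distance between their laws for the two signs. For one coordinate, the Kullback--Leibler divergence is $\eta\ln\frac{1+\eta}{1-\eta}\le4\eta^2$. By Pinsker's inequality, $\E(\omega\hat\omega\mid i)\le\eta\sqrt{2n_i}$. The average of these bounds over $i$ is at most $\eta\sqrt{6N/k}\le1/2$.

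Given $i$ and $\omega$, the unused coordinates are independent of $\hat\omega$. Therefore $\E\langle\X,g(\X)\rangle\le N+n\eta/2$, and
\[
\frac{\E\|\X-g(\X)\|^2}{d_G}\ge\frac{1-\eta/2-N/n}{1-\eta}.
\]
As $n\to\infty$, the right-hand side tends to $1+\varepsilon/(1-\eta)>1+\varepsilon$. Fix a large $n$ and apply the reduction. This shows that $N(k,\varepsilon)\ge N+1$. \qed

\subsection{Proof of Theorem \ref{theotree}}

Let $p$ be a large power of two, and let the centres be $k$ rows of a Hadamard matrix of order $p$. They are orthogonal vectors of signs. Fix $0<\eta<1$. Under $G$, choose an index $\iota$ uniformly and multiply the coordinates of $c_\iota$ by independent signs of mean $\eta$. Then $0<d_G\le2p(1-\eta)$.

Consider a tree $g$ with at most $m$ leaves, labelled by centres, and put $q=\PP(g(\X)=c_\iota)$. The tree uses fewer than $m$ coordinates, and the random signs in the others are independent of $(\iota,g(\X))$. So $\E\langle\X,g(\X)\rangle\le\eta\,\E\langle c_\iota,g(\X)\rangle+2m=\eta pq+2m$, and
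\begin{equation}\label{treeratio}
\frac{\E\|\X-g(\X)\|^2}{d_G}\ge\frac{1-\eta q-2m/p}{1-\eta}.
\end{equation}

Let $\varphi$ be the binary entropy function and $\varphi_0=\varphi((1+\eta)/2)$. Bypass each node whose answer is the same for all the sign vectors that reach it. Every remaining node asks about a coordinate that is new on its path. Given $\iota$ and the earlier answers, its answer has entropy $\varphi_0$.

Let $F$ be the leaf reached by $\X$, and let $\bar n$ be its expected depth. By the chain rule for entropy, $H(F\mid\iota)=\varphi_0\bar n$ and $H(F)\le\bar n$. The mutual information between $\iota$ and $F$ is therefore at most $(1-\varphi_0)H(F)\le(1-\varphi_0)\log m$. Fano's inequality gives
\begin{equation}\label{fano}
q\log k-\varphi(q)\le(1-\varphi_0)\log m .
\end{equation}

(i) Take $\eta=10\varepsilon$ and $m<k^{1/(250\varepsilon^2)}$. The elementary bound $\varphi(y)\ge4y(1-y)$ gives $1-\varphi_0\le\eta^2$, so the right-hand side of (\ref{fano}) is at most $0.4\log k$. If $q\ge0.9$, the left-hand side would be at least $0.9\log k-0.47\ge0.43\log k$. Hence $q<0.9$, and (\ref{treeratio}) is at least $1+(\varepsilon-2m/p)/(1-\eta)$. This exceeds $1+\varepsilon$ for large $p$, and the reduction (\ref{pin}) applies.

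(ii) We have $\varphi_0/(1-\eta)\to\infty$ as $\eta\to1$. Fix $\eta$ with $\varphi_0/(1-\eta)>4\theta$, and put $\zeta=\varphi_0/4$. For $m\le k^{1+\zeta}$ and large $k$, (\ref{fano}) gives
\[
q\le(1-\varphi_0)(1+\zeta)+1/\log k\le1-\varphi_0/2 .
\]
If $p\ge8m/\varphi_0$, then (\ref{treeratio}) is at least $\varphi_0/(4(1-\eta))>\theta$. The reduction applies again. \qed

\subsection{Proof of Theorem \ref{theoshape}}

Cover $A$ by finitely many open balls of radius $\gamma/16$ centred in $A$. Each has positive probability. So almost surely, for all large $n$, every point of $A$ is within $\gamma/8$ of a sample point, which must lie in the same $A_i$.

Since $A_i$ is connected, any two of its sample points are then linked by a chain of sample points with steps at most $\gamma/4$. Points of different clusters are at least $\gamma$ apart. Single linkage therefore returns the true groups, and $\gamma\le\hat\gamma\le5\gamma/4$.

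The centres are more than $\gamma/8$ apart, so there are at most $m$ of them, and Theorem \ref{theopoint} gives the size. Every $x\in A_i$ is within $\gamma/8+\hat\gamma/8\le9\gamma/32$ of a centre. With probability at least $1-\delta$ it is sent to a centre within $\sqrt2\cdot9\gamma/32<\gamma$ of $x$, and such a centre belongs to $A_i$. \qed

\begin{thebibliography}{99}

\bibitem{ap} Awerbuch, B. and Peleg, D. (1990). Sparse partitions. \emph{Proc.\ FOCS}.

\bibitem{bch} Beame, P., Cook, S. and Hoover, H.J. (1986). Log depth circuits for division and related problems. \emph{SIAM Journal on Computing} 15, 994--1003.

\bibitem{bennett} Bennett, C.H. (1973). Logical reversibility of computation. \emph{IBM Journal of Research and Development} 17, 525--532.

\bibitem{cart} Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). \emph{Classification and Regression Trees}. Wadsworth.

\bibitem{chw} Clarkson, K., Hazan, E. and Woodruff, D. (2012). Sublinear optimization for machine learning. \emph{Journal of the ACM} 59(5).

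\bibitem{cemmp} Cohen, M., Elder, S., Musco, C., Musco, C. and Persu, M. (2015). Dimensionality reduction for $k$-means clustering and low rank approximation. \emph{Proc.\ STOC}.

\bibitem{dfmr} Dasgupta, S., Frost, N., Moshkovitz, M. and Rashtchian, C. (2020). Explainable $k$-means and $k$-medians clustering. \emph{Proc.\ ICML}.

\bibitem{emn} Esfandiari, H., Mirrokni, V. and Narayanan, S. (2022). Almost tight approximation algorithms for explainable clustering. \emph{Proc.\ SODA}.

\bibitem{cubt} Fraiman, R., Ghattas, B. and Svarc, M. (2011). Interpretable clustering using unsupervised binary trees. arXiv:1103.5339.

\bibitem{exkmc} Frost, N., Moshkovitz, M. and Rashtchian, C. (2020). ExKMC: expanding explainable $k$-means clustering. arXiv:2006.02399.

\bibitem{gjps} Gamlath, B., Jia, X., Polak, A. and Svensson, O. (2021). Nearly-tight and oblivious algorithms for explainable clustering. \emph{Proc.\ NeurIPS}.

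\bibitem{giles} Giles, M. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 607--617.

\bibitem{gonzalez} Gonzalez, T. (1985). Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science} 38, 293--306.

\bibitem{gpsy} Gupta, A., Pittu, M.R., Svensson, O. and Yuan, R. (2023). The price of explainability for clustering. \emph{Proc.\ FOCS}.

\bibitem{hp} Har-Peled, S. (2001). A replacement for Voronoi diagrams of near linear size. \emph{Proc.\ FOCS}.

\bibitem{kl} Krauthgamer, R. and Lee, J.R. (2004). Navigating nets: simple algorithms for proximity search. \emph{Proc.\ SODA}.

\bibitem{ms} Makarychev, K. and Shan, L. (2022). Explainable $k$-means: don't be greedy, plant bigger trees! \emph{Proc.\ STOC}. arXiv:2111.03193.

\bibitem{mm} Mansour, Y. and McAllester, D. (2002). Boosting using branching programs. \emph{Journal of Computer and System Sciences} 64, 103--112.

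\bibitem{oliver} Oliver, J. (1993). Decision graphs: an extension of decision trees. \emph{Proc.\ Fourth International Workshop on Artificial Intelligence and Statistics}.

\bibitem{st} Sinha, R. and Thathachar, J. (1997). Efficient oblivious branching programs for threshold and mod functions. \emph{Journal of Computer and System Sciences} 55, 373--384.

\end{thebibliography}

\end{document}
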